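\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\eps}{\epsilon}

\title{A Square-Root Law for Dimension Independent\\ Similarity Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far $D$ vectors can be compressed when each of their $N$ dimensions is nonzero in at most $L$ of them. Our main result is a random linear map that preserves the norm of any fixed vector in their span to a factor $1\pm\eps$, with probability $1-e^{-t}$, and leaves $O(\sqrt{Lt}/\eps)$ nonzeros per vector on average. Random projection gives $t/\eps^2$ and spectral sparsification gives $L/\eps^2$. We prove that the least of these three quantities and $D$ is optimal up to its own logarithm. The same square root governs similarity computation. For $\eps\ge D^{-0.49}$, storing all cosine similarities to error $\eps$ takes $\Theta(D\log D\cdot\min\{\sqrt L/\eps,1/\eps^2\})$ bits. One pass over a stream attains this up to logarithmic factors. With $M$ mappers, the optimal shuffle size is given, again up to logarithmic factors, by replacing $L$ with $LM$, and extra rounds do not help. We also settle the shuffle size for Dice, Jaccard, and Overlap similarity.
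\end{abstract}

\section{Introduction}

Large similarity computations usually involve a huge number of dimensions, each of which touches few points. A short document contains few words, and a user follows few accounts. \citet{disco} showed that this is enough to make the cost independent of the dimension. Given $D$ vectors in $\R^N$ with at most $L$ nonzeros in each dimension, their DISCO scheme estimates all cosine similarities above $\tau$ to relative error $\delta$ with a MapReduce shuffle of size $O(DL\log(D)/(\tau\delta^2))$. Once $N$ is gone, the question is what the cost must be in terms of the sparsity and the accuracy.

Consider estimating every similarity to additive error $\eps$, and ignore logarithms. There are two standard approaches. One records the pairs whose similarity exceeds $\eps$, which costs $L/\eps$ per vector. The other gives each vector a random signature, such as a sample or a projection, which costs $1/\eps^2$ per vector. Both appear hard to improve. There can be $DL/\eps$ similar pairs, and $1/\eps^2$ is optimal for general vectors \citep{ln,ak}.

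We show that the true cost is the minimum of $\sqrt L/\eps$ and $1/\eps^2$. For example, when $L=1/\eps=1000$, both standard expressions equal $10^6$, while $\sqrt L/\eps$ is about $3\times10^4$. We prove upper and lower bounds of this form in four settings.

\begin{itemize}
\item Embeddings: there is a linear map with the guarantee of the Johnson--Lindenstrauss lemma on the span of the data, with failure probability $e^{-t}$, whose images have $O(\sqrt{Lt}/\eps)$ nonzeros on average. The optimal sparsity is determined up to a logarithm for all relations among $D,L,t,\eps$ (Theorems \ref{embed} and \ref{embedlower}).
\item Storage: the number of bits needed for all cosine similarities is determined up to a constant factor (Theorem \ref{bits}).
\item MapReduce: the shuffle size is determined up to logarithmic factors for every number of mappers, both for additive error and for the threshold guarantee of DISCO (Theorems \ref{shuffle} and \ref{shufflelower}).
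\item Streaming: one pass nearly attains the storage bound, with no advance knowledge of the magnitudes of the vectors (Theorem \ref{stream}).
\end{itemize}

The square root in all the upper bounds comes from one idea. We first keep a sample that is far too small to be accurate, and then apply a random projection to \emph{the error of that sample}. The sizes of the two parts add, but their relative errors multiply. Two parts of accuracy about $\sqrt\eps$ therefore give accuracy $\eps$. Only one part pays for $L$, so balancing them gives $\sqrt L$.

Three points about scope should be made at the outset. First, the embedding depends on the data and is computed centrally, in polynomial time. The MapReduce and streaming results use a separate construction that handles one dimension at a time. Second, our output is a representation from which any similarity can be read. The $\Omega(DL)$ lower bound of \citet{disco} counts the pairs in an explicit list, and so does not apply to such representations. Third, the results are asymptotic, and we report no experiments.

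\section{Formal Preliminaries}

The data is a matrix $A\in\R^{N\times D}$. Its rows $a_1,\dots,a_N$ are called documents, and its columns $A_1,\dots,A_D$ are called words. We call $A$ \emph{$L$-sparse} if each row has at most $L$ nonzeros, and we assume $L,D\ge2$. Write $G=A^TA$, and let $\nnz(B)$ be the number of nonzeros of $B$. Unmarked norms are Euclidean for vectors and spectral for matrices.

For 0/1 data, $\#(x)$ counts the documents containing word $x$, and $\#(x,y)$ counts those containing both $x$ and $y$. Then $\cos(x,y)=\#(x,y)/\sqrt{\#(x)\#(y)}$. If the columns are scaled to unit length, the cosines are the entries of $G$, and by Cauchy--Schwarz
\begin{equation}\label{mass}
\sum_{i,j}|G_{ij}|\le\sum_r\|a_r\|_1^2\le L\sum_r\|a_r\|^2=DL .
\end{equation}

Our bounds, summarized in Table \ref{summary}, are expressed through
\[
s=\min\Big\{\frac{\sqrt{Lt}}{\eps},\ \frac{t}{\eps^2},\ \frac{L}{\eps^2},\ D\Big\},
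\qquad
\kappa(z)=\min\Big\{\frac{\sqrt z}{\eps},\ \frac1{\eps^2}\Big\}.
\]

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Cost per word} & \textbf{Known methods} & \textbf{Upper bound} & \textbf{Lower bound}\\ \hline
Embedding, nonzeros & $\min\{t/\eps^2,L/\eps^2,D\}$ & $s$ & $s/\log s$\\ \hline
Storage, bits & $\min\{L/\eps,1/\eps^2\}\log D$ & $\kappa(L)\log D$ & $\kappa(L)\log D$\\ \hline
Streaming memory & $\min\{L/\eps,1/\eps^2\}$ & $\kappa(L)$ & $\kappa(L)$\\ \hline
Shuffle, $M$ mappers & $\min\{L\sqrt M/\eps,1/\eps^2\}$ & $\kappa(LM)$ & $\kappa(LM)$\\ \hline
\end{tabular}
\caption{The last three rows concern cosines with additive error $\eps$ and a large dictionary. Constants are omitted throughout, and logarithmic factors in the last two rows.\label{summary}}
\end{table}

The embedding uses two published results.

\begin{fact}[\citealp{bss}]\label{bssfact}
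For any $A\in\R^{N\times D}$ and $0<\eta<1$, one can find in polynomial time a diagonal matrix $Q$ with $O(D/\eta^2)$ nonzeros such that $(1-\eta)G\preceq (QA)^T(QA)\preceq G$.
\end{fact}

\begin{fact}[\citealp{jl}, in Gaussian form]\label{jlfact}
Let $0<\theta<1$, and let $Z$ have $m=\lceil 8(t+1)/\theta^2\rceil$ rows of independent $N(0,1/m)$ entries. For each vector $y$, with probability at least $1-e^{-t}$ we have $\big|\|Zy\|^2-\|y\|^2\big|\le\theta\|y\|^2$.
\end{fact}

We also use the usual median argument. If each similarity estimate lies in its target interval with probability $7/8$, then the medians of $O(\log D)$ independent copies are correct for all pairs at once with probability $0.99$.

\section{Complexity Measures}

For embeddings we count nonzeros, since these determine the space taken by an inverted index. A random matrix $B$ with $D$ columns is an \emph{$(\eps,t)$-sketch} of $A$ if, for every $x\in\R^D$,
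\[
\Pr\Big[\,\big|\|Bx\|^2-\|Ax\|^2\big|\le\eps\|Ax\|^2\Big]\ge1-e^{-t}.
\]

For MapReduce, the documents are 0/1 vectors split arbitrarily among $M$ mappers. As in DISCO, all magnitudes $\#(x)$ are known to everyone. The \emph{shuffle size} is the expected total size of the messages. With probability $0.99$, the messages must yield correct estimates for all pairs, in one of two senses.
\begin{itemize}
\item In the \emph{additive problem}, every estimate must be within $\eps$ of the truth.
\item In the \emph{threshold problem}, similarities of at least $\tau$ must be estimated to relative error $\delta$, and all other estimates must be at most $(1+\delta)\tau$.
\end{itemize}
Solving the additive problem with $\eps=\tau\delta$ solves the threshold problem.

Upper bounds on shuffle size and memory count numbers. Each number has $O(\log(NDM/\eps))$ bits, which makes rounding errors negligible. Lower bounds count bits. Our shuffle lower bounds are bounds on the entropy of the messages. They allow any encoding, shared randomness, any number of rounds, and free broadcast of every message.

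\section{Related Work}

Sampling pairs within a document goes back to \citet{cl}. \citet{cp} and \citet{disco} bias the sample using the magnitudes. \citet{dimsum} extend DISCO to real matrices and singular values, and \citet{whimp} filter sampled pairs with random signatures to reduce communication. \citet{pagh} applies CountSketch \citep{ccf} to a whole matrix product, which by (\ref{mass}) gives additive error $\eps$ with about $DL/\eps$ counters.

For unrestricted vectors, the dimension in the Johnson--Lindenstrauss lemma is optimal \citep{ln}, and inner products take $\Theta(D\log(D)/\eps^2)$ bits for $D^{-0.49}\le\eps\le0.1$ \citep{kor,ak}. Sparse transforms \citep{kn} make the map sparse, whereas we make its output sparse. Coordinated sampling \citep{daliri1,daliri2} improves on projections for sparse data, but still keeps $1/\eps^2$ entries per vector in the worst case. It is the first stage of Algorithm \ref{mapper}.

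The closest precedent for a $1/\eps$ rate comes from graphs, whose incidence matrices are $2$-sparse. \citet{andoni} showed that answering one fixed query costs about $D/\eps$ for cuts, but $D/\eps^2$ for general positive semidefinite forms. \citet{js} and \citet{chu} obtained $D\operatorname{polylog}(D)/\eps$ for Laplacian forms using graph decompositions. \citet{liu} recently obtained that size for cuts in dynamic streams. Theorem \ref{embed} shows that row sparsity alone accounts for the $1/\eps$ rate of the static sketches. For graphs it gives $O(D\sqrt t/\eps)$ real numbers.

Several ingredients have a history elsewhere. Applying a randomized estimator to the remainder of a coarse approximation is the method of control variates, used for traces in Hutch++ \citep{hutch}. The upper bound in Theorem \ref{bits} uses Maurey's empirical method and the multiplication of errors familiar from entropy numbers \citep{carl}. Its lower bound adapts the counting arguments of \citet{ln} and \citet{price}. A factor $\sqrt M$, and lower bounds through conditional independence of the inputs, are known from distributed counting \citep{wz,hy}. To our knowledge, the $\sqrt L/\eps$ bounds are new in all four settings.

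\section{Algorithms and Methods}

\subsection{Sparse Embeddings}

We sparsify $A$ \emph{from below}. The part of $G$ that the sparsifier misses is then positive semidefinite, so it is itself the Gram matrix of some vectors. These vectors may be dense, but they are short, and a crude projection handles them well enough.

\begin{algorithm}[H]
\caption{SparsifyAndProject$(A,\eps,t)$, for $\eps^2<L/t<1/\eps^2$}\label{sap}
\begin{algorithmic}
\STATE set $\eta=(\eps^2L/t)^{1/4}$
\STATE compute $Q$ by Fact \ref{bssfact} with accuracy $\eta$, and set $P=G-(QA)^T(QA)$
\STATE draw $Z$ as in Fact \ref{jlfact} with accuracy $\theta=\eps/\eta$
\STATE output $B=\begin{pmatrix}QA\\ ZP^{1/2}\end{pmatrix}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{embed}
Let $0<\eps<1$ and $t\ge1$. Every $L$-sparse $A$ has an $(\eps,t)$-sketch of the form $B=\Pi A$, computable in polynomial time, with $\nnz(B)=O(Ds)$. In particular, $\nnz(B)=O(D\sqrt{Lt}/\eps)$.
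\end{theorem}

\begin{proof}
If $s=D$, take $B=G^{1/2}$. Otherwise there are three cases. If $L/t\le\eps^2$, then $s=L/\eps^2$, and we take $B=QA$ with $\eta=\eps$. If $L/t\ge1/\eps^2$, then $s=t/\eps^2$, and we take $B=ZG^{1/2}$ with $\theta=\eps$.

In the remaining case $s=\sqrt{Lt}/\eps$, and we run Algorithm \ref{sap}. Here $\eps<\eta<1$, so both facts apply, and $0\preceq P\preceq\eta G$. For fixed $x$, with probability at least $1-e^{-t}$,
\[
\big|\|Bx\|^2-\|Ax\|^2\big|
=\big|\|ZP^{1/2}x\|^2-\|P^{1/2}x\|^2\big|
\le\frac\eps\eta\,x^TPx\le\eps\|Ax\|^2 .
\]
The first block of $B$ has $O(D/\eta^2)$ nonzero rows, each with at most $L$ nonzeros. The second has $O(t\eta^2/\eps^2)$ rows. Since $\eta^2=\eps\sqrt{L/t}$,
\[
\nnz(B)=O\Big(\frac{DL}{\eta^2}+\frac{Dt\eta^2}{\eps^2}\Big)=O\Big(\frac{D\sqrt{Lt}}\eps\Big).
\]
In every case $Ax=0$ implies $Bx=0$. Hence $B=\Pi A$ for $\Pi=BA^+$, where $A^+$ is the pseudoinverse.
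\end{proof}

Take $t=O(\log D)$ and a union bound over the vectors $e_i$, $e_i-e_j$, and $e_i/\|A_i\|\pm e_j/\|A_j\|$. This gives a linear embedding that preserves all distances to a factor $1\pm\eps$ and all cosines to within $O(\eps)$, with $O(\sqrt{L\log D}/\eps)$ nonzeros per point on average.

No method that only selects and rescales documents can achieve Theorem \ref{embed}. To see this, take the edges of a large $\lfloor1/(4\eps)\rfloor$-regular graph as documents, and pad each with the same $L-2$ extra words. If edge $ij$ is dropped, then $e_i+e_j$ and $e_i-e_j$ get the same norm, which is wrong for one of them. Such methods therefore need $\Omega(DL/\eps)$ nonzeros.

Next we show that Theorem \ref{embed} is nearly optimal in each of its four regimes.

\begin{theorem}\label{embedlower}
There is a constant $\eps_0>0$ such that, for all $D,L\ge2$, $t\ge10$, and $\eps\le\eps_0$, there is an $L$-sparse $A$ whose every $(\eps,t)$-sketch satisfies $\E\nnz(B)=\Omega(Ds/\log s)$.
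\end{theorem}

\begin{proof}
A random $n\times n$ sign matrix has expected norm $O(\sqrt n)$ \citep[Section 4.4]{vershynin}. Fix $C_0$ so that, for every $n$, at least half of these matrices have norm at most $C_0\sqrt n$, and call those \emph{tame}. Put $C_1=1+C_0^2$, $c=1/(20C_1)$, and $\eps_0=c^2/40$. If $\eps_0s<2$, then $A=I$ proves the claim, since each column of $B$ must be nonzero with probability at least $1-e^{-t}$.

Otherwise let $n$, $\ell$, $b$ be the largest powers of two not exceeding $\eps_0s$, $\min\{n,L-1\}$, and $\min\{n,t/10\}$, respectively. Then $\ell b\ge\min\{n^2,nL,nt,Lt\}/40$. The definition of $s$ gives $\eps^2n^2\le\eps_0\min\{n^2,nL,nt,Lt\}$. Therefore
\begin{equation}\label{params}
\eps^2n^2\le c^2\ell b .
\end{equation}

\emph{The instance.} Given a tame $W$, define a matrix on words $u_1,\dots,u_n,v_1,\dots,v_n$. Split the $v_j$ into groups of size $\ell$. For each $i$ and each group, create a row with entry $\sqrt{\ell/n}$ at $u_i$ and entry $W_{ij}/\sqrt n$ at every $v_j$ in the group. This matrix is $L$-sparse and has unit columns. Its Gram matrix has blocks
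\[
G_{UU}=I,\qquad G_{UV}=\gamma W,\qquad\text{where }\gamma=\sqrt\ell/n .
\]
The block $G_{VV}$ is block diagonal, with blocks that are principal submatrices of $W^TW/n$. So $\|G\|\le\|G_{UU}\|+\|G_{VV}\|\le C_1$.

Call $B$ \emph{good for $W$} if at least $0.9n^2$ pairs $(i,j)$ satisfy
\begin{equation}\label{good}
\|B_{u_i}\|\le2,\qquad\|B_{v_j}\|\le2,\qquad W_{ij}\langle B_{u_i},B_{v_j}\rangle\ge\gamma/2 .
\end{equation}

\emph{A sketch is good with probability at least $1/2$.} Cut $W$ into $b\times b$ tiles. Fix a tile, and let $F$ be the principal submatrix of $B^TB-G$ on its $2b$ words. The unit sphere of $\R^{2b}$ has a $\frac14$-net of size at most $81^b$, and $\|F\|\le2\max|x^TFx|$ over this net \citep[Section 4.4]{vershynin}. So $\|F\|\le2C_1\eps$, except with probability $81^be^{-t}<0.01$.

In that event, the $2b$ columns have norm at most 2, and the $UV$ block of $F$ has squared Frobenius norm at most $4C_1^2\eps^2b$. By (\ref{params}), the number of entries of this block that exceed $\gamma/2$ in absolute value is at most
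\[
16C_1^2\eps^2n^2b/\ell\le16C_1^2c^2b^2=0.04\,b^2 .
\]
The expected fraction of pairs violating (\ref{good}) is thus at most $0.05$. Markov's inequality proves the claim.

\emph{For some $W$, no sparse matrix is good.} Suppose $B$ is good for $W$ and $\nnz(B)\le z\le n^2$. Delete its zero rows, set columns of norm above 2 to zero, and round all entries toward zero to multiples of $\gamma/(16n)$. Rounding moves each column by at most $\gamma/16$, and each inner product in (\ref{good}) by at most $\gamma/4$. The signs of the rounded inner products therefore agree with $W$ in at least $0.9n^2$ places.

Each nonzero has at most $n^2$ possible rows, $2n$ columns, and $65n^2$ values. So there are at most $(130n^5)^z$ rounded matrices. By the entropy bound for Hamming balls, each accounts for at most $2^{0.47n^2}$ matrices $W$. There are at least $2^{n^2-1}$ tame matrices. Hence, for some tame $W$, every good $B$ has $\Omega(n^2/\log n)$ nonzeros.

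Finally, let $A$ consist of $\lfloor D/(2n)\rfloor$ disjoint copies of this instance. A sketch of $A$ restricts to a sketch of each copy. So $\E\nnz(B)=\Omega(Dn/\log n)$, and $n=\Theta(s)$.
\end{proof}

\subsection{Storing Cosine Similarities}

For storage in bits, the bounds match up to a constant. The upper bound also needs less than sparsity. For a matrix with unit columns, define
\[
\Lambda=\frac1D\sum_r\|a_r\|_1^2 .
\]
Always $1\le\Lambda\le D$, and $\Lambda\le L$ for $L$-sparse data by (\ref{mass}). For nonnegative data, sparse or not, $\Lambda=\frac1D\sum_{i,j}\cos(i,j)$ is the average total similarity of a word.

\begin{theorem}\label{bits}
All cosines of any matrix can be stored to additive error $\eps$ in $O(D\sqrt\Lambda\log(D/\eps)/\eps)$ bits. For $D^{-0.49}\le\eps\le0.1$, the worst-case number of bits needed for $L$-sparse data is
\[
\Theta\big(D\,\kappa(L)\log D\big).
\]
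The lower bound holds for 0/1 data.
\end{theorem}

\begin{proof}
Scale the columns to unit length, discard zero rows, and let $\ell=\lceil\Lambda\rceil$. For row $r$, consider the random vector equal to $\|a_r\|_1\operatorname{sign}(a_{rj})e_j$ with probability $|a_{rj}|/\|a_r\|_1$. An average $u$ of $\ell$ independent copies satisfies
\[
\E u=a_r,\qquad \E\|u\|^2\le w_r:=\|a_r\|^2+\|a_r\|_1^2/\ell .
\]
Also $w:=\sum_rw_r\le2D$. Choose $r$ with probability $w_r/w$, draw two independent such averages $u,v$, and set $X=(w/w_r)uv^T$. Then $\E X=G$ and $\E\|X\|_F^2\le w^2$. So some average of $q$ outcomes of $X$ has squared Frobenius distance at most $4D^2/q$ from $G$. At most $16D^2/(q\eps^2)$ of its entries are wrong by more than $\eps/2$.

Store the $q$ outcomes, along with the positions of the wrong entries and their true values to within $\eps$. An outcome is described by $2\ell$ signed indices and a scalar of size at most $2D$. Rounding the scalars to within $\eps/(2\ell^2)$ changes each entry of the average by at most $\eps/2$. The total is
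\[
O\big((q\ell+D^2/(q\eps^2))\log(D/\eps)\big)
\]
bits, and $q=\lceil D/(\eps\sqrt\ell)\rceil$ gives the first claim. In the stated range of $\eps$, $O(D\log(D)/\eps^2)$ bits suffice for any unit vectors \citep[Theorem 1.1]{ak}. This completes the upper bound.

For the lower bound, set
\[
\rho=\big\lfloor\min\{\sqrt{L-1},\,1/(4\eps)\}\big\rfloor,\qquad K=\lfloor1/(4\eps\rho)\rfloor,\qquad d=K\rho^2 .
\]
Then $d=\Theta(\kappa(L))$ and $d\le D^{0.98}/16$. Let $n$ be the largest multiple of $d$ not exceeding $D/2$. Take any $d$-regular bipartite graph with $n$ words on each side. For each left word, split its neighbors into $K$ sets of size $\rho^2$, and form a document from each set together with the left word.

Left words occur $K$ times and right words occur $d$ times. So the cosine of a left word and a right word is $1/(K\rho)\ge4\eps$ if they are adjacent, and 0 otherwise. The stored bits must therefore determine the graph. Split each side into $d$ equal parts, and join every left part to every right part by an arbitrary perfect matching. This gives $((n/d)!)^{d^2}\ge(n/(ed))^{nd}=2^{\Omega(Dd\log D)}$ different graphs.
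\end{proof}

\subsection{Cosine Similarity in MapReduce}

We now build a signature for each word, one document at a time. Let $f_i=\|A_i\|^2$ and let $k\ge1$ be a parameter. The signature of word $i$ has a sample $S_i$ and a CountSketch table $T_i$ of at least $kf_i$ counters, initially zero. The table uses a universal hash function $h_i$ and pairwise independent uniform signs $\sigma_i$. All these functions are chosen independently, and their seeds take $O(1)$ numbers per word. Write
\[
q_{rij}=\min\{1,\,ka_{ri}^2,\,ka_{rj}^2\}.
\]

\begin{algorithm}[H]
\caption{CorrectedSampleMapper$(a_r)$}\label{mapper}
\begin{algorithmic}
\STATE draw $u_r$ uniformly from $[0,1]$
\FOR{each word $i$ in the document}
  \STATE if $u_r\le ka_{ri}^2$, add $(r,a_{ri})$ to $S_i$
\ENDFOR
\FOR{each unordered pair $\{i,j\}$ in the document, named so that $|a_{ri}|\ge|a_{rj}|$}
  \STATE set $\xi_{rij}=a_{ri}a_{rj}\big(1-\mathbf 1[u_r\le q_{rij}]/q_{rij}\big)$
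  \STATE add $\sigma_i(j)\,\xi_{rij}$ to $T_i[h_i(j)]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{CorrectedSampleQuery$(i,j)$}\label{query}
\begin{algorithmic}
\STATE let $V_{ij}$ be the sum of $a_{ri}a_{rj}/q_{rij}$ over documents $r$ present in both $S_i$ and $S_j$
\STATE output $\widehat G_{ij}=V_{ij}+\sigma_i(j)\,T_i[h_i(j)]+\sigma_j(i)\,T_j[h_j(i)]$
\end{algorithmic}
\end{algorithm}

The quantity $\xi_{rij}$ is the exact error that sampling commits on one pair in one document. We charge it to the word with the larger entry, which keeps every table lightly loaded.

\begin{theorem}\label{variance}
For any $L$-sparse $A$ and $i\ne j$, we have $\E|S_i|\le kf_i$, and both $V_{ij}$ and $\widehat G_{ij}$ have mean $G_{ij}$. Moreover,
\[
\operatorname{Var}V_{ij}\le\frac{f_i+f_j}{k},\qquad
\operatorname{Var}\widehat G_{ij}\le\frac{2L}{k^2}.
\]
\end{theorem}

\begin{proof}
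The bound on $\E|S_i|$ is immediate. Let $R_{ij}$ be the sum of $\xi_{rij}$ over documents in which the pair is charged to $i$. Then $G_{ij}=V_{ij}+R_{ij}+R_{ji}$ identically.

Each $\xi_{rij}$ has mean zero and variance $a_{ri}^2a_{rj}^2(1/q_{rij}-1)\le a_{ri}^2/k$, and different documents are independent. This proves the claims about $V_{ij}$. Since a document charges fewer than $L$ pairs to $i$, it also gives
\[
\E\sum_{j}R_{ij}^2\le\sum_r\frac{La_{ri}^2}k=\frac{Lf_i}k .
\]
Condition on all the $u_r$. Then
\[
\sigma_i(j)T_i[h_i(j)]-R_{ij}=\sum_{j'\ne j}\sigma_i(j)\sigma_i(j')\,\mathbf 1[h_i(j')=h_i(j)]\,R_{ij'}
\]
has mean zero and variance at most $\sum_{j'}R_{ij'}^2/(kf_i)$. Averaged over the $u_r$, this is at most $L/k^2$. The same holds for the table of $j$. The two errors are conditionally independent, and their sum is $\widehat G_{ij}-G_{ij}$.
\end{proof}

Thus the standard deviation falls as the inverse of the signature length. To state the resulting shuffle size for the threshold problem, define
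\[
\Phi=\min\Big\{\frac{LM}{\tau},\ \frac{\sqrt{LM}}{\tau\delta},\ \frac{\sqrt L}{\tau\delta^2},\ \frac1{\tau^2\delta^2}\Big\}.
\]
The corresponding expression for DISCO is $L/(\tau\delta^2)$.

\begin{theorem}\label{shuffle}
The additive problem for cosine similarity can be solved in one round with shuffle size $O(D\kappa(LM)\log D)$, and expected size $O(\kappa(LM)\log D)$ for each reduce key. The threshold problem can be solved with shuffle size $O(D\Phi\log D)$ in two rounds, and in one round if $LM\ge1/\delta^2$.
\end{theorem}

\begin{proof}
Use the magnitudes to scale the columns to unit length. Suppose first that $LM\le1/\eps^2$. Each mapper runs Algorithm \ref{mapper} independently on its own documents, with $k=4\sqrt{LM}/\eps$. If word $i$ has squared norm $f_{im}$ at mapper $m$, its table there has $\lceil kf_{im}\rceil$ counters. An empty table reads as zero. Signatures are emitted with the word as key.

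Since $\sum_mf_{im}=1$ and $M\le k$, each key receives $O(k+M)=O(k)$ numbers in expectation. The sum of the $M$ local estimates is unbiased, with variance at most $2LM/k^2=\eps^2/8$. If instead $LM>1/\eps^2$, omit the tables and use $V_{ij}$ with $k=16/\eps^2$, which gives the same variance bound. Chebyshev's inequality and medians finish the additive problem. Taking $\eps=\tau\delta$ gives the second and fourth terms of $\Phi$.

For the third term, we use the sampling probabilities of DISCO with a single coin per document. Set $k=8/(\tau\delta^2)$, and emit $(r,u_r)$ to key $i$ whenever $u_r\le ka_{ri}\|a_r\|_\infty$. The expected number of emissions is at most
\[
k\sum_r\|a_r\|_1\|a_r\|_\infty\le k\sqrt L\sum_r\|a_r\|^2=kD\sqrt L .
\]
Every document with $u_r\le ka_{ri}a_{rj}$ reaches both keys $i$ and $j$. Summing $a_{ri}a_{rj}/\min\{1,ka_{ri}a_{rj}\}$ over these documents gives an unbiased estimate with variance at most $G_{ij}/k$. Its error is at most $\delta\max\{\tau,G_{ij}\}$ with probability $7/8$, and we take medians.

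For the first term, each mapper rounds its contribution to each cosine down to a multiple of $\tau/(2M)$ and emits the nonzero results. By (\ref{mass}), there are at most $2DLM/\tau$ of these. Call a pair a candidate if its rounded total is at least $\tau/2$. There are at most $2DL/\tau$ candidates, and they include every pair with cosine at least $\tau$. In a second round, all mappers receive the candidates and return their contributions to them. All other pairs get estimate 0. This method is needed only if $LM<1/\delta^2$, since otherwise the second term is no larger than the first.
\end{proof}

All four terms of $\Phi$ are necessary. One family of instances proves this, and also serves for the other measures in Section \ref{other}.

\begin{lemma}\label{hard}
Let $K,\rho,\ell,M'$ be positive integers, with $\ell$ a power of two, $M'\le M$, $2\rho^2\ell\le L$, and $2K\rho^2\ell\le D$. Put $n=\ell M'$. There is a distribution on $L$-sparse 0/1 inputs with fixed magnitudes, and a fixed set of designated pairs $(x,y)$ satisfying
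\[
\#(x)=Kn,\qquad\#(y)=K\rho^2n,\qquad\#(x,y)\le n,
\]
for which the following task requires $\Omega(DK\rho^2n)$ bits of shuffle. With probability $0.99$, report the sign of $\#(x,y)-n/2$ for every designated pair with $|\#(x,y)-n/2|>\sqrt n/10$.
\end{lemma}

\begin{proof}
Let $d=K\rho^2\ell$. Take $d$ \emph{rare} words in $K\rho^2$ groups of size $\ell$, and $d$ \emph{common} words in $K$ groups of size $\rho^2\ell$. Designate all pairs consisting of a rare word $x$ and a common word $y$. Let $H$ be an $\ell\times\ell$ Hadamard matrix.

For each rare group $g$, each common group, and each mapper $m\le M'$, create $2\ell$ documents at that mapper. Label them $(c,\pm1)$ for $c=1,\dots,\ell$. For each $c$, put the $p$th word of $g$ in document $(c,H_{pc})$. Put each word $y$ of the common group in document $(c,X_{mgcy})$, where the $X_{mgcy}$ are independent uniform signs.

Documents have at most $\ell+\rho^2\ell\le L$ words, and the magnitudes are as stated. If $x$ is the $p$th word of $g$, then
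\[
Y_{xy}:=2\#(x,y)-n=\sum_{m=1}^{M'}Y^m_{xy},\qquad Y^m_{xy}=\sum_{c=1}^\ell H_{pc}X_{mgcy}.
\]
Use $\lfloor D/(2d)\rfloor$ independent copies of this construction on disjoint words. Each copy has $M'd^2$ signs, so there are at least $DK\rho^2n/4$ signs in total.

Let $\Gamma$ consist of all messages and all random coins of the protocol, and let $\zeta_{xy}\in\{\pm1\}$ be the reported sign. On success, $\zeta_{xy}Y_{xy}\ge|Y_{xy}|-0.4\sqrt n$. As $Y_{xy}$ is a sum of $n$ independent signs, $\E Y_{xy}^2=n$, and Khintchine's inequality gives $\E|Y_{xy}|\ge\sqrt{n/2}$. Applying Cauchy--Schwarz to the failure event,
\[
\E[\zeta_{xy}Y_{xy}]\ge\sqrt{n/2}-0.4\sqrt n-2\sqrt{0.01n}\ge\sqrt n/10 .
\]
Write a bar for conditional expectation given $\Gamma$. Since $\Gamma$ determines $\zeta_{xy}$, we get $\E\,\bar Y_{xy}^2\ge n/100$.

For fixed coins, the inputs that produce a given sequence of messages form a product set over the mappers. So the mappers' inputs remain independent given $\Gamma$. For $m\ne m'$, this gives $\E[\bar Y^m_{xy}\bar Y^{m'}_{xy}]=\E[Y^m_{xy}Y^{m'}_{xy}]=0$. Sum over $x\in g$ and use $H^TH=\ell I$:
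\[
\frac{\ell n}{100}\le\sum_{x\in g}\sum_m\E(\bar Y^m_{xy})^2=\ell\sum_{m,c}\E\,\bar X_{mgcy}^2 .
\]
The last sum has $n$ terms. So $\E\bar X^2$, averaged over all signs $X$, is at least $1/100$.

Pinsker's inequality gives $I(X;\Gamma)\ge\E\bar X^2/2$ for each sign. The signs are independent, so their joint mutual information with $\Gamma$ is at least the sum of these terms, which is $\Omega(DK\rho^2n)$. The coins are independent of the input, so this information is at most the entropy of the messages.
\end{proof}

\begin{theorem}\label{shufflelower}
For $\tau\le1/4$, $\delta\le1/10$, and $D\ge(\tau\delta)^{-2}$, the threshold problem for cosine similarity requires $\Omega(D\Phi)$ bits of shuffle. For $\eps\le1/10$ and $D\ge\eps^{-2}$, the additive problem requires $\Omega(D\kappa(LM))$ bits. Both bounds hold for any number of rounds.
\end{theorem}

\begin{proof}
Set $n_0=1/(100\delta^2)$ and $M'=\min\{M,\lfloor n_0\rfloor\}$. Let $\ell$ be the largest power of two not exceeding $\min\{L/2,n_0/M'\}$, so that $n=\ell M'\le n_0$. Set
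\[
\rho=\big\lfloor\min\{\sqrt{L/(2\ell)},\,1/(4\tau)\}\big\rfloor,\qquad K=\lfloor1/(4\tau\rho)\rfloor .
\]
Then $2K\rho^2\ell\le n_0/(8\tau^2)\le D$, so Lemma \ref{hard} applies.

A designated pair has cosine $\#(x,y)/(K\rho n)$. Report its sign by comparing its estimate with $1/(2K\rho)$, which is at least $2\tau$. If the cosine is below $\tau$, the comparison is correct. Otherwise the estimate gives $\#(x,y)$ to within $\delta n\le\sqrt n/10$, which suffices. The shuffle size is therefore $\Omega(DK\rho^2n)=\Omega(D\rho n/\tau)$.

If $L/2\le n_0/M'$, then $\rho n=\Omega(LM')=\Omega(\min\{LM,L/\delta^2\})$. Otherwise $n=\Theta(\delta^{-2})$ and $\rho=\Theta(\min\{\delta\sqrt{LM'},1/\tau\})$, so
\[
\rho n=\Theta\Big(\min\Big\{\frac{\sqrt{LM}}\delta,\ \frac{\sqrt L}{\delta^2},\ \frac1{\tau\delta^2}\Big\}\Big).
\]
In both cases $\rho n/\tau=\Omega(\Phi)$.

For the additive problem, choose $M'$ and $\ell$ in the same way with $n_0=1/(100\eps^2)$. Then $n=\Theta(\min\{LM,\eps^{-2}\})$. Take $\rho=1$ and $K=\lfloor1/(10\eps\sqrt n)\rfloor$, so that $2K\ell\le2n_0\le D$. A cosine known to within $\eps$ gives $\#(x,y)$ to within $\eps Kn\le\sqrt n/10$. The lemma yields $\Omega(DKn)=\Omega(D\sqrt n/\eps)=\Omega(D\kappa(LM))$.
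\end{proof}

\section{Cosine Similarity in the Streaming Model}

Now 0/1 documents arrive one at a time at a single machine, and the magnitudes are not known in advance. The streaming bound of \citet{disco} has an extra factor $\log N$. Their analysis splits the occurrences of each word into segments of geometrically increasing length. We make such segments part of the algorithm, and keep only the most recent ones.

\textbf{Update.} Maintain $\#(x)$ for every word. Treat occurrences $4^e,\dots,4^{e+1}-1$ of $x$ as occurrences of a new word $x_e$, with entry $2^{-(e+1)}$, for $e=0,1,\dots$. Run Algorithm \ref{mapper} on the rewritten documents with tables of $k$ counters. Omit the tables if $L>1/\eps^2$. Discard the signature of $x_e$ once $4^{e+1}\le\eps^2\#(x)/16$.

\textbf{Query.} To estimate $\cos(x,y)$, sum $2^{e+e'+2}\,\widehat G_{x_ey_{e'}}$ over all surviving $x_e$ and $y_{e'}$, and divide by $\sqrt{\#(x)\#(y)}$. If there are no tables, use $V$ in place of $\widehat G$.

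\begin{theorem}\label{stream}
There is a one-pass algorithm that stores $O(D\kappa(L)\log D\log(2/\eps))$ numbers in expectation and, at any fixed time, estimates all cosines to within $\eps$ with probability $0.99$. For $D^{-0.49}\le\eps\le0.1$, any such algorithm needs $\Omega(D\kappa(L)\log D)$ bits.
\end{theorem}

\begin{proof}
The rewritten matrix is $L$-sparse, and its columns have norm at most 1. Algorithm \ref{query} reads only two signatures, and discarding one signature does not alter any other. So Theorem \ref{variance} applies to every surviving pair. For a suitable $k=O(\kappa(L))$, each such estimate is unbiased with standard deviation at most $\eps/100$.

The discarded segments of $x$ contain at most $\eps^2\#(x)/16$ occurrences. Their contribution to $\#(x,y)$ is at most
\[
\min\{\eps^2\#(x)/16,\ \#(y)\}\le(\eps/4)\sqrt{\#(x)\#(y)} .
\]
The same holds for $y$, so the query has bias at most $\eps/2$.

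Every segment of $x$ has $4^e\le\#(x)$, so $\sum_e2^{e+1}\le4\sqrt{\#(x)}$. By the triangle inequality, the query has standard deviation at most $16\eps/100$. By Chebyshev's inequality, it is within $\eps/2$ of its mean with probability at least $7/8$. Each word has $O(\log(2/\eps))$ surviving segments, each of expected size $O(k)$. Taking medians gives the upper bound.

For the lower bound, stream the documents of a uniformly random graph from the proof of Theorem \ref{bits}. The final memory determines the graph with probability $0.99$, and Fano's inequality gives the claim.
\end{proof}

\section{Shuffle Size for Other Similarity Measures}\label{other}

\subsection{Dice and Jaccard Similarity}

Dice similarity is $2\#(x,y)/(\#(x)+\#(y))$, and Jaccard similarity is $\#(x,y)/(\#(x)+\#(y)-\#(x,y))$. For additive error, both behave like cosine similarity.

\begin{theorem}
The additive problem for Dice or Jaccard similarity can be solved in one round with shuffle size $O(D\kappa(LM)\log D)$. For $\eps\le1/20$ and $D\ge\eps^{-2}$, it requires $\Omega(D\kappa(LM))$ bits.
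\end{theorem}

\begin{proof}
Dice similarity is the cosine multiplied by the known factor $2\sqrt{\#(x)\#(y)}/(\#(x)+\#(y))\le1$. So Theorem \ref{shuffle} gives the upper bound. This factor equals 1 on the additive instance of Theorem \ref{shufflelower}, where $\rho=1$, which gives the lower bound. Finally, Jaccard similarity $J$ corresponds to Dice similarity $2J/(1+J)$. This map and its inverse are both 2-Lipschitz on $[0,1]$.
\end{proof}

\subsection{Overlap Similarity}

Overlap similarity is $\#(x,y)/\min\{\#(x),\#(y)\}$. It is the only one of the four measures for which the linear dependence on $L$ in DISCO cannot be avoided.

\begin{theorem}
The additive problem for Overlap similarity can be solved in one round with shuffle size $O(DL\kappa(M)\log D)$. For $\eps\le1/10$ and $D\ge L/\eps$, it requires $\Omega(DL\kappa(M))$ bits.
\end{theorem}

\begin{proof}
The similarities of all unordered pairs sum to at most $\sum_x\sum_{y\ne x}\#(x,y)/\#(x)\le DL$. Let $\beta=1/(8\kappa(M))$. Each mapper rounds its contribution to each pair to an adjacent multiple of $\beta$, independently and without bias, and emits the nonzero results. A contribution $c$ is emitted with probability at most $c/\beta$, and has rounding variance at most $\min\{\beta^2,\beta c\}$. So there are at most $DL/\beta$ emissions in expectation, and each total has variance at most $\min\{M\beta^2,\beta\}\le\eps^2/8$. Medians give the upper bound.

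For the lower bound, apply Lemma \ref{hard} with
\[
\ell=1,\qquad n=M'=\min\{M,\lfloor1/(100\eps^2)\rfloor\},\qquad\rho=\lfloor\sqrt{L/2}\rfloor,\qquad K=\lfloor1/(10\eps\sqrt n)\rfloor .
\]
A designated pair has similarity $\#(x,y)/(Kn)$, so error $\eps$ gives $\#(x,y)$ to within $\sqrt n/10$. The shuffle size is $\Omega(DK\rho^2n)=\Omega(DL\sqrt n/\eps)=\Omega(DL\kappa(M))$.
\end{proof}

\section{Conclusions and Future Directions}

When dimensions are sparse, projecting the error of a sample is polynomially better than either sampling or projecting alone. Up to logarithmic factors, it brings the cost per vector down to $\min\{\sqrt L/\eps,1/\eps^2\}$, and no method does better.

Three questions remain open. First, Theorems \ref{embed} and \ref{embedlower} differ by a factor $\log s$. Second, the embedding bounds the average number of nonzeros per point. Our signatures bound the expected size for every point, but they are not Euclidean embeddings, and we do not know whether one construction can do both. Third, our streaming algorithm relies on the magnitudes only increasing. We do not know whether memory $\sqrt L/\eps$ per word is possible when documents can also be deleted.

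\end{document}
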